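# Robust and Rate-Optimal Estimation of Generalized Pareto Tails without Knowing the Threshold or the Number of Gross Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a tail that is only approximately generalized Pareto from $n$ independent observations, of which $m$ have been replaced by arbitrary values. Neither $m$ nor the bias of the approximation is known. We assume a von Mises condition, and that the bias at least halves whenever the tail probability is divided by some fixed factor. The latter follows from the usual second-order condition with a nonzero second-order parameter. For every real shape, a single estimator then attains, up to a constant, the minimum of $\text{bias}(k)+k^{-1/2}+m/k$ over the number $k$ of excesses. The bound holds in finite samples when the halving constants are given. It holds asymptotically without them if $m/n$ lies below a prescribed sequence tending to zero. For a bias of order $(k/n)^\rho$ the rate is $n^{-\rho/(2\rho+1)}+(m/n)^{\rho/(\rho+1)}$, and knowledge of $\rho$ and $m$ would not improve it. We also estimate return levels, with a matching lower bound for shapes below $1/2$. Finally, an upper bound on the bias cannot replace the halving condition. An estimator that is rate-optimal for clean data under every polynomial bias bound can be forced to arbitrarily slow polynomial rates by $n^\theta$ gross errors, for any $\theta>0$.

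**Keywords:** Adaptive estimation, contamination, extreme value index, oracle inequality, return levels, threshold selection.

## 1 Introduction

Juárez and Schucany (2004) describe a dilemma in fitting the generalized Pareto distribution (GPD). The largest observations say the most about the tail, and they are also the ones most likely to be wrong. Their response is the minimum density power divergence estimator (MDPDE), applied to the excesses over a given threshold. Dupuis (1998), Peng and Welsh (2001), and Ruckdeschel and Horbenko (2013) study other robust estimators of the GPD parameters.

The dilemma becomes harder when the threshold must be chosen as well. Suppose the top of the sample disagrees with the rest. If the GPD approximation has not yet taken hold, the threshold should go up. If the top is contaminated, the threshold should go down, so that good observations outnumber bad ones. We show that one procedure can make the right choice, in the sense of optimal rates, under standard assumptions of extreme value theory. We also show that this is impossible under a common weaker assumption.

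For clean data the optimal rates are due to Hall and Welsh (1984) and Drees (1998). Drees and Kaufmann (1998) and Draisma et al. (1999) select the threshold under second-order conditions. Carpentier and Kim (2015) and Boucheron and Thomas (2015) do so for heavy tails under an upper bound on the bias, at the cost of an iterated logarithm. Belzile and Davison (2026) review threshold selection. Robust methods for approximate tails include those of Dierckx, Goegebeur, and Guillou (2013) and Ghosh (2017), the threshold criterion of Dupuis and Victoria-Feser (2006), and the adaptive trimming of Bhattacharya, Kallitsis, and Stoev (2019). We know of no earlier procedure proved to attain the optimal rate when both the bias and the number of arbitrary errors are unknown. The closest work on that question concerns density estimation at a point, where Liu and Gao (2019) prove that one cannot adapt to both smoothness and contamination. Our Theorem 4 is a counterpart of their result for tails, and Theorems 1 and 2 show how to escape it.

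The construction borrows several ideas. Comparing estimates across scales is due to Lepski (1990). Using their differences in place of a noise level is the quasi-optimality principle of inverse problems; see Bauer and Reiß (2008). The halving condition resembles the polished tail condition of Szabó, van der Vaart, and van Zanten (2015). Minimizing the contamination needed to explain the data follows Donoho and Liu (1988).

Section 2 defines the estimator and states its properties. Section 3 compares it with all other estimators. Section 4 works through an example, and Section 5 lists what has and has not been achieved. Proofs are in the appendices.

## 2 The Estimator

We keep the sign convention of Juárez and Schucany, in which $\xi>0$ is a short tail. Let $X_1,\dots,X_n$ be independent with distribution $F$. We observe $Y_1,\dots,Y_n$, where $Y_i\ne X_i$ for at most $m$ indices. The indices and the new values may depend on the whole sample. This covers the mixture $(1-\epsilon)F+\epsilon H$, for which the number of errors is $O_P(n\epsilon)$.

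Let $Q(s)=F^{-1}(1-2^{-s})$, the return level with period $2^s$. Throughout we assume the following von Mises condition.

**(V)** $Q$ is continuously differentiable on $(0,\infty)$, $Q'>0$, and $Q'(s+h)/Q'(s)\to2^{-\xi h}$ as $s\to\infty$, for every $h$.

The shape $\xi$ may be any real number. Define

$$d(s)=Q(s+1)-Q(s),\qquad P(s)=\log_2\frac{d(s)}{d(s+1)},\qquad b(s)=\sup_{t\ge s}|P(t)-\xi|.$$

Here $P$ is the population version of the estimator of Pickands (1975), and $b$ measures its bias. The function $b$ is continuous and decreases to zero. The halving condition, with constants $K\ge1$ and $s_0\ge1$, is

**(H)** $b(s+K)\le b(s)/2$ for all $s\ge s_0$.

Condition (H) holds for some $K$ and $s_0$ if the tail is exactly GPD, or if $b(s)\asymp2^{-\rho s}$ with $\rho>0$. It also follows from the usual second-order condition (de Haan and Ferreira, 2006, Section 2.3). With $U(t)=Q(\log_2t)$, that condition reads

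$$\frac1{A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-\int_1^xy^{-\xi-1}dy\right\}\to\int_1^xy^{-\xi-1}\int_1^yz^{-\rho-1}dz\,dy,$$

where $|A|$ is regularly varying with index $-\rho$, and we require $\rho>0$. The inner integral is strictly increasing in $y$. Taking $x=2$ and $x=4$ therefore gives $P(s)-\xi\sim-cA(2^s)$ with $c>0$, so that $b(s+K)/b(s)\to2^{-\rho K}$.

Let $w(s)$ be the range (maximum minus minimum) of $P$ over $[s,s+K]$. Since $b(s)\le w(s)+b(s+K)$, condition (H) implies

$$b(s)/2\le w(s)\le2b(s),\qquad s\ge s_0.\tag{1}$$

Thus the size of the bias can be read from the threshold stability plot.

Let $\hat Q(s)$ be the $\lceil n2^{-s}\rceil$-th largest $Y_i$, and define $\hat d$, $\hat P$ and $\hat w$ from $\hat Q$ as above. If a zero spacing leaves $\hat P$ undefined somewhere in $[s,s+K]$, put $\hat w(s)=\infty$ and $v_s\equiv0$. Otherwise put

$$v_s(x)=\min\left\{1,\ \big(|\hat P(s)-x|-4\hat w(s)\big)_+\right\}.$$

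The estimator $\hat\xi$ is any minimizer of

$$D(x)=\sup_{s\ge s_0}2^{-s}v_s(x).\tag{2}$$

A minimizer exists, because $D$ is a maximum of finitely many continuous functions that are constant for large $|x|$.

Each threshold proposes the interval $\hat P(s)\pm4\hat w(s)$, and $v_s(x)$ is the amount by which $x$ misses it. Moving $\hat P(s)$ by $v$ takes a fraction of gross errors of order $2^{-s}v$. So $\hat\xi$ is the value whose misses can be explained by the fewest errors. Criterion (2) involves neither $m$ nor a variance.

To estimate return levels, let $\tilde P(s)$ be the point nearest to $\hat P(s)$ in the interval $\hat\xi\pm8\inf_{s_0\le t\le s}\hat w(t)$. Put $\tilde P(s)=\hat\xi$ where $\hat P(s)$ is undefined. Set $\tilde Q=\hat Q$ on $[s_0,s_0+2)$ and continue by

$$\tilde Q(s+2)=\tilde Q(s+1)+2^{-\tilde P(s)}\{\tilde Q(s+1)-\tilde Q(s)\}.\tag{3}$$

### 2.1 Accuracy in Finite Samples

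For $L\ge1$ define

$$\nu(s)=\left(\frac{L2^s}{n}\right)^{1/2}+\frac{m2^s}{n},\qquad r=\min_{s\ge s_0}\{b(s)+\nu(s)\},\qquad\hat r=\inf_{s\ge s_0}\{\hat w(s)+\nu(s)\},$$

and let $s_*$ attain the minimum. With $k=n2^{-s}$ excesses, $\nu=(L/k)^{1/2}+m/k$. Hence $r$ is the error bound at the threshold that one would choose if $b$ and $m$ were known. Let

$$\Lambda=\sup\{Q'(s)/Q'(t):\ s,t\ge s_0-\tfrac12,\ |s-t|\le2\}.$$

This is finite by (V) and the uniform convergence theorem for regularly varying functions.

**Theorem 1.** *Assume (V), and assume (H) with the $K$ and $s_0$ used in the estimator. There is a constant $C$, depending only on $K$ and $\Lambda$, with the following property. For all $n$, $m$ and $L$ such that $Cr<1$, with probability at least $1-8e^{-L}$, the following hold for every replacement of at most $m$ observations:*

*(a) $|\hat\xi-\xi|\le Cr$;*

*(b) for all $s\ge s_*$,*

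$$|\tilde Q(s)-Q(s)|\le Cr\left\{Q'(s_*)+\int_{s_*}^s(t-s_*)\,2^{Cr(t-s_*)}Q'(t)\,dt\right\};$$

*(c) $r/C\le\hat r\le Cr$.*

The estimators $\hat\xi$ and $\tilde Q$ do not depend on $m$, $L$ or $b$, and no logarithmic factor is lost. Given upper bounds for $m$ and $\Lambda$, parts (a) and (c) show that $\hat\xi\pm C^2\hat r$ is a confidence interval that allows for both bias and contamination and has length of order $r$.

When $r(s-s_*)$ is bounded, the bound in (b) has order $r\,\Gamma_F(s_*,s)$, where

$$\Gamma_F(\sigma,s)=Q'(\sigma)+\int_\sigma^s(t-\sigma)Q'(t)\,dt.$$

This is the factor by which an error in the shape is magnified when one extrapolates from level $\sigma$ to level $s$.

### 2.2 Removing the Tuning Constants

Fix any sequence $\bar\epsilon_n\to0$ with $\bar\epsilon_n\ge n^{-1/4}$, such as $1/\log\log n$. Put $\zeta=\bar\epsilon_n^{1/3}$ and $\ell=\log_2(1/\zeta)$. Say that a positive integer $K$ *passes* if there is an $x$ with

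$$|\hat P(t)-x|\le2\hat w(s)+\zeta<\infty\quad\text{whenever }K\le s\le t\le\ell-K,$$

where $\hat w$ uses windows of length $K$. Every $K>\ell/2$ passes. Let $\hat K$ be the least integer that passes, and compute $\hat\xi$ and $\tilde Q$ with $K=s_0=\hat K$. Write $r_n(F,m)$ for $r$ when $L=s_0=1$.

**Theorem 2.** *Assume (V) and $m=m_n\le n\bar\epsilon_n$. Then $\hat\xi$ is consistent. If (H) also holds with some unknown constants, then*

$$\hat\xi-\xi=O_P\{r_n(F,m_n)\}.$$

*In that case $\hat K$ equals a fixed integer $K_F$ with probability tending to one, and parts (a) and (b) of Theorem 1 hold for $K=s_0=K_F$ with a constant depending on $F$. All statements are uniform over the replacements.*

In particular, if $b(s)\asymp2^{-\rho s}$ with $\rho>0$, the error has order

$$n^{-\rho/(2\rho+1)}+(m/n)^{\rho/(\rho+1)}.\tag{4}$$

Up to $n^{\rho/(2\rho+1)}$ gross errors then have no effect on the rate. If the tail is exactly GPD above some unknown threshold, the same estimator has the parametric rate $n^{-1/2}+m/n$.

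Some prescribed $\bar\epsilon_n$ is necessary. For each $j$, a distribution satisfying (V) can agree with $F$ below $Q(j)$ and have shape $\xi+1$. It lies within $2^{-j}$ of $F$ in total variation. An estimator that is consistent for all these distributions fails at $F$ if the fraction of errors tends to zero slowly enough.

## 3 Comparison to Other Estimators

We first show that the rate cannot be improved. Every continuous $g$ on $[0,\infty)$ with a finite limit $\xi$ defines a distribution $F_g$ satisfying (V), through

$$Q(0)=0,\qquad Q'(s)=2^{-\int_0^sg(t)\,dt}.$$

A constant $g$ gives the GPD. In general $P(s)$ lies between the minimum and the maximum of $g$ on $[s,s+2]$.

Let $B$ be positive, continuous and decreasing, with $B(s+J)\le B(s)/2$ and $B(s+1)\ge B(s)/J$ for some $J$ and all $s\ge0$. An example is $B(s)=2^{-\rho s}$. For an open interval $I$, let $\mathcal F(B,I)$ consist of the $F_g$ with $\xi\in I$ and $g(s)-\xi\sim B(s)$. Each member has $b\asymp B$ and so satisfies (H).

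Given $\epsilon_n\to0$, define $\sigma_n$ and $R_n$ for large $n$ by

$$R_n=B(\sigma_n)=(2^{\sigma_n}/n)^{1/2}+\epsilon_n2^{\sigma_n}.\tag{5}$$

For each member of $\mathcal F(B,I)$ we have $r_n(F,n\epsilon_n)\asymp R_n$ and $s_*=\sigma_n+O(1)$.

**Theorem 3.** *Let $a_n\to0$, and let the sample come from $(1-\epsilon_n)F+\epsilon_nH$. Estimators may depend on $B$ and $\epsilon_n$.*

*(a) No estimator satisfies $T_n-\xi=O_P(a_nR_n)$, uniformly in $H$, at every $F\in\mathcal F(B,I)$.*

*(b) Suppose that $I\subset(-\infty,1/2)$ and $\sigma_n+2\le s_n\le\sigma_n+1/R_n$. No estimator satisfies $T_n-Q(s_n)=O_P\{a_nR_n\Gamma_F(\sigma_n,s_n)\}$, uniformly in $H$, at every $F\in\mathcal F(B,I)$.*

The theorem rules out a faster rate even with constants that depend on $F$, as they do in Theorem 2.

Adaptive theory for clean data often assumes only an upper bound on the bias. The next result shows that accuracy under this weaker assumption destroys robustness.

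**Theorem 4.** *Let $\rho>0$, $a>0$, and let $I$ be an open interval. Suppose that $T_n-\xi=O_P(n^{-a})$ for clean samples from every $F_g$ with $\xi\in I$ and $g(s)-\xi=O(2^{-\rho s})$. Then there are a distribution $F$ with an exactly GPD tail and a constant $c>0$ with the following property. If $\epsilon_n\to0$ and $n^a\epsilon_n^{\rho/(1+\rho)}\to\infty$, then for all large $n$ a randomized replacement of at most $n\epsilon_n$ observations gives*

$$\Pr\left\{|T_n-\xi|\ge c\,\epsilon_n^{\rho/(1+\rho)}\right\}\ge\tfrac12.$$

Suppose $T_n$ attains the clean rate $n^{-\rho/(2\rho+1)}$, up to logarithms, on these classes for all small $\rho$. Fix $0<\theta<1$ and $\gamma>0$, and choose $\rho$ so small that

$$\frac{(1-\theta)\rho}{1+\rho}<\min\left\{\gamma,\frac{\rho}{2\rho+1}\right\}.$$

By Theorem 4, $n^\theta$ gross errors make the error of $T_n$ exceed $n^{-\gamma}$, with probability at least $1/2$, at some exactly GPD tail. At that distribution the estimator of Theorem 2 has error $O_P(n^{-1/2}+n^{\theta-1})$. The conclusion holds however robust the fit that $T_n$ uses at each fixed threshold.

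We now return to maximum likelihood and the MDPDE. For short tails the MDPDE itself needs protection. The constraint $\xi\max_iX_i<\beta$ in its definition forces the fitted endpoint beyond any gross error. Moreover, the score times $f^\alpha$ behaves like $(1-\xi x/\beta)^{\alpha(1/\xi-1)-1}$ at the endpoint. The influence function is therefore unbounded for $\alpha/(1+\alpha)<\xi<(1+\alpha)/(2+\alpha)$, contrary to Section 2.2 of Juárez and Schucany (2004).

Those authors recommend a robust fit as a check on maximum likelihood. Theorem 1 turns this advice into a guarantee, by limited translation as in Bickel (1984).

**Corollary.** *Let $T$ be any estimator of $\xi$, using any threshold rule. Let $\hat r_0$ be $\hat r$ computed with $m=0$, and let $T^\dagger$ be the point nearest to $T$ in $\hat\xi\pm M\hat r_0$. Under the conditions and on the event of Theorem 1, $|T^\dagger-\xi|\le C(1+M)r$. If $m=0$, then on that event $T^\dagger=T$ whenever $|T-\xi|\le(M/C-C)r$.*

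The first claim follows from $\hat r_0\le\hat r\le Cr$. The second follows from $|T-\hat\xi|\le Mr/C\le M\hat r_0$. Thus an estimator with error $O_P(r)$ on clean data can be left unchanged there, with limiting probability as close to one as desired, and still be given the rate $r$ under contamination.

## 4 Example

Consider the log-logistic distribution $1-F(x)=1/(1+x^2)$, $x>0$. Here $Q(s)=(2^s-1)^{1/2}$, $\xi=-1/2$ and $b(s)\asymp2^{-s}$. For clean data the best number of excesses has order $n^{2/3}$. Table 1 compares that choice with Theorem 2.

Table 1: Orders of magnitude for the log-logistic distribution.

| Gross errors $m$ | Best number of excesses | $b+\nu$ with $n^{2/3}$ excesses | Error of $\hat\xi$ |
|---|---|---|---|
| at most $n^{1/3}$ | $n^{2/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $n^{1/2}$ | $n^{3/4}$ | $n^{-1/6}$ | $n^{-1/4}$ |
| $n^{2/3}$ | $n^{5/6}$ | $1$ | $n^{-1/6}$ |

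In the last row every excess over the clean threshold may be a gross error, so no robust fit to those excesses can succeed. The estimator $\hat\xi$ attains the last column without being told which row applies.

## 5 Concluding Remarks

Under (V) and (H) we have obtained: (1) one estimator, for all real shapes, that is as accurate up to a constant as the best threshold for the actual bias and contamination; (2) return level estimates and, given bounds on $m$ and $\Lambda$, confidence intervals for the shape; (3) a way to protect maximum likelihood or the MDPDE while rarely changing them on clean data. Independence enters the upper bounds only through inequality (6) below.

Our optimality statements concern rates. The constants in the proofs are large, and we have not studied performance in small samples. When the second-order parameter is zero, as for the normal distribution, Theorem 2 gives consistency only. We do not claim that the return level bound is optimal for $\xi\ge1/2$.

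## Appendix I: Proof of Theorem 1

**Lemma 1.** *Let $\sigma\ge s_0$ and $4\nu(\sigma)\le N\le1$, and put $N_s=N\max(1,2^{s-\sigma})$. With probability at least $1-4e^{-L}$, for every replacement and every $s\ge s_0$ with $100\Lambda N_s\le1$,*

$$|\hat Q(s)-Q(s)|\le4\Lambda N_sQ'(s),\qquad\left|\frac{\hat d(s)}{d(s)}-1\right|\le12\Lambda N_s,\qquad|\hat P(s)-P(s)|\le100\Lambda N_s.$$

*Proof.* Let $G$ be the empirical distribution function of the uniform variables $1-F(X_i)$, and let $u_0=2^{-\sigma}\le1/2$. The process $G(u)/u$ is a reverse martingale and $\{G(u)-u\}/(1-u)$ is a martingale (Shorack and Wellner, 1986, Section 3.6). Apply Doob's inequality to their exponentials, on $[u_0,1]$ and $[0,u_0]$ respectively, and then the binomial Chernoff bound at $u_0$. For $0<z\le1$ this gives

$$\Pr\left\{\sup_u\frac{|G(u)-u|}{\max(u,u_0)}>z\right\}\le2e^{-nu_0z^2/3}+2e^{-nu_0z^2/12}.\tag{6}$$

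Take $z=\{12L/(nu_0)\}^{1/2}$. Let $G^*(u)$ be the fraction of the $Y_i$ that exceed $Q(-\log_2u)$. Replacement changes this fraction by at most $m/n$. So with probability at least $1-4e^{-L}$,

$$|G^*(u)-u|\le N\max(u,u_0),\qquad0<u<1.$$

Let $u=2^{-s}$, and suppose that $N_s\le1/10$. Then

$$G^*\{u(1-2N_s)\}<u<G^*\{u(1+2N_s)\}.$$

Hence $\hat Q(s)=Q(s+h)$ for some $|h|\le4N_s$. Apply this at $s$, $s+1$ and $s+2$, using $N_{s+1}\le2N_s$ and the definition of $\Lambda$. We obtain the first two bounds and also $|\hat d(s+1)/d(s+1)-1|\le24\Lambda N_s$. The third bound follows because $|\log_2(1+x)|\le2|x|$ for $|x|\le1/4$. ∎

Apply Lemma 1 with $\sigma=s_*$ and $N=4r$. Put

$$E=100\Lambda2^KN,\qquad E_s=E\max(1,2^{s-s_*}),\qquad R=9E.$$

Take $C$ large enough that $Cr<1$ implies $R<1$. Whenever $E_s\le1$ we have $|\hat P-P|\le E_s$ on $[s,s+K]$. By (1),

$$|\hat P(s)-\xi|\le b(s)+E_s,\qquad\tfrac12b(s)-2E_s\le\hat w(s)\le2b(s)+2E_s.\tag{7}$$

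*Part (a).* By (7), $v_s(\xi)\le\{9E_s-b(s)\}_+$ when $E_s\le1$. When $E_s>1$ we have $v_s(\xi)\le1\le9E_s$.

Let $s^\circ$ be the least $s\ge s_0$ with $b(s)\le R$. Since $b(s_*)\le r\le R$, we have $s^\circ\le s_*$. For $s<s^\circ$ we have $9E_s=R<b(s)$, so $v_s(\xi)=0$. For $s\ge s^\circ$,

$$2^{-s}v_s(\xi)\le R\max(2^{-s},2^{-s_*})\le R2^{-s^\circ}.$$

Therefore $D(\hat\xi)\le D(\xi)\le R2^{-s^\circ}$, and in particular $v_{s^\circ}(\hat\xi)\le R<1$. Using (7) at $s^\circ$,

$$|\hat\xi-\xi|\le R+4\hat w(s^\circ)+|\hat P(s^\circ)-\xi|\le R+9(R+E)=11R.$$

This argument used (H) only through (1).

*Part (b).* Let $s_1$ be the least $s\ge s_0$ with $b(s)\le20R$, so that $s_1\le s_*$. Suppose $s_0\le t\le s<s_1$. Then (7) gives $\hat w(t)\ge b(s)/4$ and

$$|\hat P(s)-\hat\xi|\le b(s)+E+11R\le2b(s).$$

So $\tilde P=\hat P$ on $[s_0,s_1)$, and (3) gives $\tilde Q=\hat Q$ on $[s_0,s_1+2)$. For $s\ge s_1$,

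$$|\tilde P(s)-P(s)|\le8\hat w(s_1)+11R+20R\le360R.\tag{8}$$

Next we bound $s_*-s_1$. Below, $C_1,C_2,\dots$ depend only on $K$ and $\Lambda$. By (H), $b(s_1+C_1)\le r/2$. The definition of $r$ then forces $\nu(s_1+C_1)\ge r/2$, and so $\nu(s_1+C_1+3)>r\ge\nu(s_*)$. Hence

$$0\le s_*-s_1\le C_1+3.\tag{9}$$

Given $s\ge s_*$, write $s=t+j$ with $t\in[s_1,s_1+1)$ and an integer $j\ge0$. Let $\tilde d$ denote the unit increments of $\tilde Q$. We have $\tilde Q(t)=\hat Q(t)$ and $\tilde d(t)=\hat d(t)$. Lemma 1, (3) and (8) give

$$|\tilde Q(t)-Q(t)|\le C_2rQ'(t),\qquad\left|\log_2\frac{\tilde d(t+i)}{d(t+i)}\right|\le C_2r(i+1),\quad i\ge0.$$

Since $|2^x-1|\le|x|2^{|x|}$, summing the increments yields

$$|\tilde Q(s)-Q(s)|\le C_2r\left\{Q'(t)+\int_t^s(y-t+1)\,2^{C_2r(y-t+1)}Q'(y)\,dy\right\}.$$

By (9), the term $Q'(t)$ and the part of the integral with $y\le s_*+1$ are at most $C_3Q'(s_*)$. On the remaining part, $y-t+1\le C_3(y-s_*)$. This proves (b).

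*Part (c).* The upper bound follows from (7) at $s_*$. For the lower bound, (H) gives $b(s_*+K)\le r/2$. Hence $\nu(s_*+K)\ge r/2$ and $\nu(s_*)\ge2^{-K-1}r$. Choose $q$, depending only on $K$ and $\Lambda$, so that $2^{-q/2}E\le r/16$. For $s\ge s_*-q$ we have $\nu(s)\ge2^{-q-K-1}r$.

If $s_*-q>s_0$, apply Lemma 1 again, with $\sigma=s_*-q$ and $2^{-q/2}N$ in place of $N$. For $s_0\le s<s_*-q$ we have $\nu(s)\le r/2$, and therefore $b(s)\ge r/2$. As in (7),

$$\hat w(s)\ge r/4-2\cdot2^{-q/2}E\ge r/8.$$

Thus $\hat r\ge r/C$. The two applications of Lemma 1 fail with total probability at most $8e^{-L}$. ∎

## Appendix II: Proof of Theorem 2

Apply Lemma 1 with $s_0=1$, $\sigma=\ell$, $L=\log n$, $m=n\bar\epsilon_n$ and $N=8\zeta^2$. This is allowed for large $n$, because $\zeta\ge n^{-1/12}$. With probability tending to one, for every replacement,

$$\sup_{1\le s\le\ell+2}|\hat P(s)-P(s)|=O(\zeta^2).\tag{10}$$

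We work on this event. Call an integer $K$ *good* if $b(s)\le2w(s)$ for all $s\ge K$, with windows of length $K$. By (10), a fixed good $K$ passes for large $n$, with $x=\xi$.

Now fix a $K$ that is not good. There are $t\ge s\ge K$ and $\eta>0$ with $|P(t)-\xi|>2w(s)+3\eta$. Fix $s'\ge K$ with $5b(s')<\eta$. If $K$ passes with the value $x$, the pair $(s',s')$ gives $|x-\xi|\le5b(s')+o(1)$. The pair $(s,t)$ gives $|P(t)-x|\le2w(s)+o(1)$. These contradict the choice of $t$ for large $n$.

Suppose a good integer exists, and let $K_F$ be the least. Then $\hat K=K_F$ for large $n$, and (1) holds with $K=s_0=K_F$. Part (a) of Theorem 1 used only (1), so it applies. For fixed $L$,

$$r\le2^{K_F}L^{1/2}r_n(F,m_n)\to0.$$

Letting $L$ increase proves the stated rate, and with it consistency.

If (H) holds with some constants, every sufficiently large integer is good. Beyond (1), the proof of part (b) used (H) only to obtain (9). That inequality remains true with a constant depending on $F$. This proves all the claims made under (H).

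Finally, suppose that no integer is good. Then $\hat K\to\infty$, while $\hat K\le\ell/2+1$. Lemma 1 gives $v_s(\xi)\le b(s)+100\Lambda N_s$ for every $s$, so

$$D(\xi)\le2^{-\hat K}\{b(\hat K)+100\Lambda N\}.$$

Hence $v_{\hat K}(\hat\xi)\to0$. By (10), $\hat w(\hat K)\to0$ and $\hat P(\hat K)\to\xi$. It follows that $\hat\xi\to\xi$. ∎

## Appendix III: Proofs of Theorems 3 and 4

Write $\mathrm{TV}$ for total variation distance, and $\mathrm{Hel}^2$ for the integrated squared difference of the square roots of two densities.

**Lemma 2.** *Let $g$ be continuous with limit $\xi$. There is a constant $C_g$ such that, for all large $\sigma$ and all small $\delta>0$, some continuous $g_\delta$ satisfies $g_\delta=g$ on $[0,\sigma]$, $g_\delta=g+\delta$ on $[\sigma+1,\infty)$, $|g_\delta-g|\le C_g\delta$, and*

$$\mathrm{TV}(F_g,F_{g_\delta})\le C_g\delta2^{-\sigma},\qquad\mathrm{Hel}^2(F_g,F_{g_\delta})\le C_g\delta^22^{-\sigma}.$$

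*If $\xi<1/2$, one may take $g_\delta(s)=g(s)+\delta\chi(s-\sigma)$, where $\chi(y)=\min(y_+,1)$.*

*Proof.* Let $\psi$ be a continuous probability density on the line that vanishes outside $[0,1]$. Let $\bar\chi$ and $\bar\psi$ be the integrals of $\chi$ and $\psi$ from zero. With $y=s-\sigma$, put

$$g_\delta(s)=g(s)+\delta\chi(y)+\lambda(\delta)\psi(y),\qquad\text{so that}\qquad Q_\delta'(s)=Q'(s)2^{-\delta\bar\chi(y)-\lambda(\delta)\bar\psi(y)}.$$

The function $\lambda$ is chosen below. The density at $x=Q_\delta(s)$ is $f_\delta(x)=2^{-s}\log2/Q_\delta'(s)$. Differentiation at fixed $x$ gives the score

$$\partial_\delta\log f_\delta(x)=\log2\left[\{1-g_\delta(s)\}\frac{\partial_\delta Q_\delta(s)}{Q_\delta'(s)}+\bar\chi(y)+\lambda'\bar\psi(y)\right],\tag{11}$$

where

$$\partial_\delta Q_\delta(s)=-\log2\int_\sigma^s(\bar\chi+\lambda'\bar\psi)(t-\sigma)\,Q_\delta'(t)\,dt.\tag{12}$$

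The score vanishes for $s\le\sigma$.

If $\xi<1/2$, take $\lambda=0$ and fix $\xi'\in(\max(\xi,0),1/2)$. For large $\sigma$ and small $\delta$ we have $g_\delta\le\xi'$ on $[\sigma,\infty)$. Then $Q_\delta'(t)/Q_\delta'(s)\le2^{\xi'y}$ for $\sigma\le t\le s$. The score is therefore $O\{(1+y)^22^{\xi'y}\}$.

If $\xi\ge1/2$, we keep the endpoint fixed by solving

$$\lambda'(\delta)=-\frac{\int_\sigma^\infty\bar\chi(t-\sigma)Q_\delta'(t)\,dt}{\int_\sigma^\infty\bar\psi(t-\sigma)Q_\delta'(t)\,dt},\qquad\lambda(0)=0.$$

For large $\sigma$, small $\delta$ and $|\lambda|\le1$,

$$\tfrac12\,2^{-3\xi(t-s)}\le Q_\delta'(t)/Q_\delta'(s)\le2\cdot2^{-\xi(t-s)/2},\qquad t\ge s\ge\sigma.$$

So $\lambda'$ is bounded uniformly in $\sigma$, and the solution exists on a fixed interval of $\delta$. The integrand in (12) now has integral zero over $[\sigma,\infty)$. Replacing $\int_\sigma^s$ by $-\int_s^\infty$ shows that the score is $O(1+y)$.

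In both cases the level $s$ of an observation has density $2^{-s}\log2$. The first two absolute moments of the score are therefore $O(2^{-\sigma})$. For each $x$, the map $\delta\mapsto f_\delta(x)$ is continuously differentiable where it is positive. The endpoint can move only in the first case, and there $f_\delta(x)\to0$ as the endpoint approaches $x$, because $g_\delta\le\xi'<1$. We may thus integrate $\partial_\delta f_\delta$ and $\partial_\delta f_\delta^{1/2}$ over $\delta$. With the Cauchy–Schwarz inequality this gives the two bounds. ∎

**Proof of Theorem 3.** The two-point step is the standard one for contamination; see Chen, Gao, and Ren (2016). Baire's theorem allows us to apply it although no uniformity in $F$ is assumed.

Let $C_0$ be the space of continuous functions on $[0,\infty)$ that vanish at infinity, with the supremum norm. To $(x,\varphi)\in I\times C_0$ associate $g=x+B(1+\varphi)$, so that $F_g\in\mathcal F(B,I)$. Convergence of $(x,\varphi)$ implies locally uniform convergence of $Q$ and $Q'$. The densities then converge inside the limiting support, and Scheffé's lemma gives convergence in total variation.

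For (a), put $\tau_n(F)=\xi$ and $\Gamma_n(F)=1$. For (b), put $\tau_n(F)=Q(s_n)$ and $\Gamma_n(F)=\Gamma_F(\sigma_n,s_n)$. Suppose that an estimator with the excluded property exists. For an integer $M$, let $\mathcal E_M$ be the set of $(x,\varphi)$ for which

$$\Pr\{|T_n-\tau_n(F)|\le Ma_nR_n\Gamma_n(F)\}\ge\tfrac34\quad\text{for all }n\ge M\text{ and all }H.\tag{13}$$

These sets cover $I\times C_0$. They are closed, because $F$, $\tau_n$ and $\Gamma_n$ depend continuously on $(x,\varphi)$. By Baire's theorem, some $\mathcal E_M$ contains a ball. Let $F=F_g$ correspond to its center.

Apply Lemma 2 with $\sigma=\sigma_n$ and $\delta=cR_n$, where $c\le1$ is a small constant, and call the resulting distribution $F_n$. The coordinate $x$ changes by $\delta$. The coordinate $\varphi$ changes by $(g_\delta-g-\delta)/B$. This function vanishes beyond $\sigma_n+1$ and is at most $(C_g+1)Jc$ in absolute value. For small $c$ and large $n$, both $F$ and $F_n$ therefore satisfy (13).

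One of the two terms on the right of (5) is at least $R_n/2$.

- If it is the second, then $\mathrm{TV}(F,F_n)\le2C_gc\epsilon_n\le\epsilon_n$. The function $(1-\epsilon_n)\max(f,f_n)$ has integral at most one. Completing it to a probability measure gives a common contamination of $F$ and $F_n$.
- If it is the first, then $n\,\mathrm{Hel}^2(F,F_n)\le4C_gc^2<1/4$. With the same $H$ for both, the laws of the two samples are less than $1/2$ apart in total variation.

In either case the two events in (13) intersect, and so

$$|\tau_n(F)-\tau_n(F_n)|\le Ma_nR_n\{\Gamma_n(F)+\Gamma_n(F_n)\}.\tag{14}$$

In (a) the left side is $cR_n$, which contradicts $a_n\to0$.

In (b) we have $Q_\delta'\le Q'$, so $\Gamma_n(F_n)\le\Gamma_n(F)$. Also $\delta(s_n-\sigma_n)\le1$, and $1-2^{-z}\ge z/2$ on $[0,1]$. Hence

$$Q(s_n)-Q_\delta(s_n)\ge\frac\delta2\int_{\sigma_n}^{s_n}\bar\chi(t-\sigma_n)Q'(t)\,dt\ge c'\delta\,\Gamma_n(F)$$

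for some $c'>0$. The last step uses $\bar\chi(y)\ge y/2$ for $y\ge1$, together with $s_n\ge\sigma_n+2$ and $\Lambda<\infty$. This contradicts (14). ∎

**Proof of Theorem 4.** To $(x,\varphi)\in I\times C_0$ associate $g(s)=x+2^{-\rho s}\varphi(s)$. The same category argument gives an integer $M$ and a ball on which

$$\Pr\{|T_n-\xi|\le Mn^{-a}\}\ge\tfrac34$$

for clean samples of every size $n\ge M$. Functions of compact support are dense in $C_0$, so we may assume that the center has such a $\varphi$. Its distribution $F$ has an exactly GPD tail.

Define $\sigma$ by $2^{-(1+\rho)\sigma}=\epsilon_n$, and apply Lemma 2 with

$$\delta=2c\,2^{-\rho\sigma}=2c\,\epsilon_n^{\rho/(1+\rho)}.$$

For a small $c$ that does not depend on the sequence $\epsilon_n$, and for large $n$, the resulting $F_n$ lies in the ball and $\mathrm{TV}(F,F_n)\le\epsilon_n/4$.

Couple a sample from $F$ maximally with a sample from $F_n$, one coordinate at a time. By Markov's inequality, with probability at least $3/4$ they differ in at most $n\epsilon_n$ places. When they do, replace the first sample by the second. With probability at least $1/2$ the replacement takes place and $|T_n-\xi-\delta|\le Mn^{-a}$. Since $Mn^{-a}\le\delta/2$ for large $n$, the error is then at least $\delta/2=c\,\epsilon_n^{\rho/(1+\rho)}$. ∎
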